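# A direct validity proof for a symbolic self-triggered controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Hashimoto, Saoud, Kishida, Ushio and Dimarogonas on self-triggered control under reachability and safety specifications. The theorem concerns discrete-time plants that are Lipschitz in the state, and a lattice model whose precision is at least its quantization parameter. It states that the controller which consults a nearest winning lattice point is valid, provided that its domain contains the initial set. Our proof consists of one triangle inequality and one decreasing integer. It needs no simulation relation and no trajectory of the symbolic model. We also show by an example that the simulation property invoked in the original proof does not by itself imply the conclusion.

## I. Introduction

Self-triggered control lowers the traffic in a networked control system by letting the controller decide when the next transmission takes place [1]. Hashimoto et al. [2] used symbolic models [3] to design such controllers for reaching a target inside a possibly non-convex safety set, with no stability assumption on the plant. They solve a reachability game on a lattice and, at each communication, apply a command of a winning lattice point nearest to the measured state. Their main result [2, Theorem 1] is that this controller meets the specification from every initial state in its domain.

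The proof in [2] has three stages. First, the plant is recast as a transition system and linked to the lattice model by a strong approximate alternating simulation relation, a notion taken from [4]. Second, an induction shows that the symbolic controller is valid for the lattice model. Third, another induction pairs trajectories of the plant with trajectories of the model.

In this paper, we replace these stages by one argument about the plant. After each command, every lattice point within the quantization radius of the new state has a lower level in the game than the point just consulted, and at least one such point exists. The nearest winning point must therefore be one of them. The argument applies to the same controller under the same assumptions, allows ties to be broken arbitrarily, and cites no other result.

The ingredients are known, and our contribution is the shorter route. The triangle inequality appears in the proof of [2, Lemma 2], and estimates of this kind go back at least to [5]. Following an abstract rank along concrete trajectories is the method of Girard [6, Theorem 4.4]. That theorem starts from an approximate bisimulation and treats a different controller, which consults a related point of least rank. Requiring *every* quantization of a successor to be a symbolic successor is the idea behind the feedback refinement relations of Reissig, Weber and Rungger [7].

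The closest later works that we know of are [8] and [9], which allow variable holding times for other models and controllers. They also establish a relation first and then transfer a symbolic controller or value function through it. A proof of the present theorem by feedback refinement would need an adjusted model or quantizer (Section V-A). It would then have to verify the relation, show that the symbolic controller is valid, and apply a transfer theorem. Below, a single inclusion does the work of the first of these tasks, and the other two reduce to the observation that a non-negative integer cannot decrease forever.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B_r(x)$ for the closed ball with centre $x$ and radius $r$. The integers from $a$ to $b$ form the set $\mathbb N_{a:b}$. For a finite set $A\subset\mathbb R^n$, $\mathsf{Nearest}_A(x)$ is the set of points of $A$ at least distance from $x$.

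## II. Problem formulation

### A. System description

The plant is

$$x_{k+1}=f(x_k,u_k),\qquad x_0\in X_0,\quad u_k\in U, \tag{1}$$

where $X_0\subset\mathbb R^n$ and $U\subset\mathbb R^{n_u}$ are compact.

**Assumption 1.** There is $L\ge0$ such that $\|f(x,u)-f(x',u)\|\le L\|x-x'\|$ for all $x,x'\in\mathbb R^n$ and $u\in U$.

Let $\phi(x,u,p)$ be the state obtained from $x$ by holding the input $u$ for $p$ steps.

### B. Self-triggered strategy

A *command* is a pair $(u,m)$ of an input and a positive integer holding time. A *controller* $C$ assigns a set of commands to each state. Starting from $k_0=0$ and $x_0\in X_0$, a *controlled trajectory* is generated by choosing any $(u_\ell,m_\ell)\in C(x_{k_\ell})$ and setting

$$x_{k_\ell+p}=\phi(x_{k_\ell},u_\ell,p)\quad(p\in\mathbb N_{1:m_\ell}),\qquad k_{\ell+1}=k_\ell+m_\ell .$$

The trajectory is *maximal* if it is infinite, or if it ends at a communication time $k_N$ with $C(x_{k_N})=\emptyset$.

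The augmented transition system $\Sigma_A$ of [2] is defined by these same equations. Its controlled trajectories are those of (1), so one proof covers both.

### C. Problem statement

Fix compact sets $X_F\subseteq X_S\subset\mathbb R^n$, the target and the safety set, with $X_0\subseteq X_S$. Neither has to be convex.

**Definition 1.** A controller is *valid* for $(X_S,X_F)$ if every maximal controlled trajectory has a communication time $k_N$ such that $x_{k_N}\in X_F$ and $x_k\in X_S$ for all $k\in\mathbb N_{0:k_N}$.

The definition in [2] is phrased for infinite trajectories. Definition 1 includes those, and it also rules out a controller that runs out of commands before reaching the target. Our task is to prove that the controller of [2] is valid in this sense.

## III. Constructing symbolic models

We recall the model of [2, Definition 5]. Fix $\varepsilon\ge\eta>0$, $\eta_u>0$ and a positive integer $M_{\max}$. The symbolic states form the lattice $\Lambda=\frac{2\eta}{\sqrt n}\mathbb Z^n$. The symbolic commands are the pairs $(u,m)$ with $u\in U\cap\frac{2\eta_u}{\sqrt{n_u}}\mathbb Z^{n_u}$ and $m\in\mathbb N_{1:M_{\max}}$. The successors of $q\in\Lambda$ are

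$$G(q,u,m)=\Lambda\cap\mathcal B_{L^m\varepsilon+\eta}\big(\phi(q,u,m)\big). \tag{2}$$

Rounding to $\Lambda$ moves each coordinate by at most $\eta/\sqrt n$, so

$$\Lambda\cap\mathcal B_\eta(y)\ne\emptyset\qquad\text{for all }y\in\mathbb R^n. \tag{3}$$

The specification is represented by the finite sets

$$\widetilde X_S=\{q\in\Lambda\mid\mathcal B_\varepsilon(q)\subseteq X_S\},\qquad \widetilde X_F=\{q\in\Lambda\mid\mathcal B_\varepsilon(q)\subseteq X_F\}.$$

Call a symbolic command $(u,m)$ *safe at $q$* if $G(q,u,p)\subseteq\widetilde X_S$ for every $p\in\mathbb N_{1:m}$. In [2], the condition is that all output sequences, that is, all elements of $G(q,u,1)\times\dots\times G(q,u,m)$, have their entries in $\widetilde X_S$. The two conditions agree because no factor is empty, by (3).

## IV. Self-triggered controller synthesis

The reachability game of [2, Algorithm 1] starts from $P^{(0)}=\widetilde X_F$ and computes

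$$P^{(j+1)}=P^{(j)}\cup\{q\in\widetilde X_S\mid G(q,u,m)\subseteq P^{(j)}\text{ for some }(u,m)\text{ safe at }q\}. \tag{4}$$

The *winning set* is $\widetilde P_S=\bigcup_jP^{(j)}\subseteq\widetilde X_S$. The *level* $\mathcal L(q)$ is the least $j$ with $q\in P^{(j)}$, and it is $\infty$ on $\Lambda\setminus\widetilde P_S$. For $q\in\widetilde P_S$, the symbolic controller is

$$\widetilde C(q)=\{(u,m)\text{ safe at }q\mid\mathcal L(z)<\mathcal L(q)\text{ for all }z\in G(q,u,m)\}. \tag{5}$$

Put $P_S=\bigcup_{q\in\widetilde P_S}\mathcal B_\varepsilon(q)\subseteq X_S$ and $Q(x)=\mathsf{Nearest}_{\widetilde P_S}(x)$. The controller for the plant is

$$C(x)=\bigcup_{q\in Q(x)}\widetilde C(q)\qquad(x\in P_S), \tag{6}$$

with $C(x)=\emptyset$ elsewhere. Note that for $x\in P_S$, the set $Q(x)$ is non-empty and all its points lie within $\varepsilon$ of $x$.

**Theorem 1** ([2, Theorem 1]). *Let Assumption 1 hold, let $\varepsilon\ge\eta>0$, and let $C$ be constructed by (2) and (4)–(6). If $X_0\subseteq P_S$, then $C$ is valid for $(X_S,X_F)$. More precisely, every maximal controlled trajectory lies in $X_S$ and ends in $X_F$ after at most $\max_{q\in Q(x_0)}\mathcal L(q)$ commands.*

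*Proof.* Suppose that at a state $x\in P_S$ the controller consults $q\in Q(x)$ and issues $(u,m)\in\widetilde C(q)$. For $p\in\mathbb N_{1:m}$, let $y_p=\phi(x,u,p)$ and $Z_p=\Lambda\cap\mathcal B_\eta(y_p)$. Applying Assumption 1 $p$ times, we find that each $z\in Z_p$ satisfies

$$\|z-\phi(q,u,p)\|\le\|z-y_p\|+L^p\|x-q\|\le\eta+L^p\varepsilon .$$

Together with (3), this gives

$$\emptyset\ne Z_p\subseteq G(q,u,p). \tag{7}$$

Since the command is safe at $q$, each $y_p$ is within $\eta\le\varepsilon$ of a point of $\widetilde X_S$. Hence $y_p\in X_S$.

By (5) and (7), the points of $Z_m$ have level less than $\mathcal L(q)$, and in particular they are winning. So some winning point is within $\eta$ of $y_m$. It follows that $y_m\in P_S$ and that every nearest winning point is within $\eta$ of $y_m$, that is, $Q(y_m)\subseteq Z_m$. Whichever point is consulted next therefore has a lower level than $q$.

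Levels are non-negative integers. Thus a maximal trajectory from $x_0\in P_S$ stays in $X_S$ and ends, within the stated number of commands, at some $x\in P_S$ with $C(x)=\emptyset$. Take $q\in Q(x)$. If $q$ had positive level, the command that admitted it in (4) would belong to $\widetilde C(q)\subseteq C(x)$. So $q\in\widetilde X_F$, and $x\in\mathcal B_\varepsilon(q)\subseteq X_F$. $\blacksquare$

**Remark 1** (After the target is reached). The controller (6) falls silent once all nearest winning points have level zero. One may extend it by arbitrary commands at the states where it is empty. Every maximal trajectory of the extension begins with a maximal trajectory of $C$, so the extension is also valid.

**Remark 2** (The point that is consulted). The original proof obtains *some* related symbolic successor from the simulation relation and continues its induction from there. The controller, however, consults a *nearest* winning point, and the relation does not say that this point is a symbolic successor (see Section V-B). The inclusion $Q(y_m)\subseteq Z_m$ supplies the missing link. The argument of [2] can be completed by the same observation, since the proof of its Lemma 2 uses nearest lattice points, although the statement does not record this.

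## V. Illustrative examples

Both examples use the scalar plant $f(x,u)=u(x+4)$ with $U=\{0,1\}$, $L=1$, $\eta=\eta_u=1/2$ and $\varepsilon=1$. Thus $\Lambda=\mathbb Z$ and both inputs are symbolic inputs.

### A. An application of the theorem

Let $X_S=[-1,10]$, $X_F=[6,10]$, $X_0=[-1,1]$ and $M_{\max}=2$. Then $\widetilde X_S=\mathbb N_{0:9}$ and $\widetilde X_F=\{7,8,9\}$.

The input $0$ is never safe, because $G(q,0,1)=\{-1,0,1\}$. For the input $1$, the set $G(q,1,m)$ consists of the three integers centred at $q+4m$. The first round of (4) adds $0$, with command $(1,2)$, and $4$, with command $(1,1)$. No later round adds a point. Hence

$$\widetilde P_S=\{0,4,7,8,9\},\qquad P_S=[-1,1]\cup[3,5]\cup[6,10]\supseteq X_0,$$

and Theorem 1 applies. For instance, from $x_0=0.9$ a single command produces the trajectory $0.9,\ 4.9,\ 8.9$.

The nearest lattice point to $0.9$ is $1$, which is not winning. So $C$ is not the composition of $\widetilde C$ with rounding. Nor is $Q$ a feedback refinement relation to the model (2). Such a relation would require $Q(\phi(7,1,1))\subseteq G(7,1,1)$, whereas these sets are $\{9\}$ and $\{10,11,12\}$.

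### B. The simulation relation alone is not enough

Let $X_S=[-1,6]$, $X_F=[4,6]$, $X_0=\{0\}$ and $M_{\max}=1$. Replace (2) by the model

$$G'(q,0,1)=\{1\},\qquad G'(q,1,1)=\{q+4\}.$$

The relation $\{(q,x)\in\mathbb Z\times\mathbb R\mid|q-x|\le1\}$ is a strong $\varepsilon$-approximate alternating simulation relation in the sense of [2, Definition 4]. Indeed, the initial states are related, related states are $\varepsilon$-close, and each input takes a related pair $(q,x)$ to a related pair, namely $(1,0)$ or $(q+4,x+4)$.

Run (4) with $G'$. In $\widetilde X_S=\mathbb N_{0:5}$, the point $5$ has level $0$, the point $1$ has level $1$, and all other points have level $2$. Thus $P_S=X_S\supseteq X_0$. Moreover, $\widetilde C(0)=\{(0,1)\}$ and $\widetilde C(1)=\{(1,1)\}$, so the symbolic closed loop runs through $0,1,5$ and reaches its target.

The plant behaves differently. At $x=0$ the controller (6) consults $q=0$ and applies $u=0$, so the state remains at $0$ forever. Theorem 1 is therefore a statement about the particular model (2), and it does not extend to every model with the simulation property. That static refinement through an alternating simulation can fail in general was already shown in [7, Example IV.2]; see also [10].

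## VI. Conclusions and future work

We have proved the validity theorem of [2], under its original assumptions, from the single inclusion (7). That inclusion keeps the plant safe between communications and makes the level of the consulted point fall at each of them. A natural next question is how far the successor sets (2) can be reduced while the nearest-point controller remains valid. The example of Section V-B shows that preserving the simulation relation is not a sufficient criterion.
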